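# How *precisely* can we trace Information Flow in Neural Circuits?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Venkatesh, Dutta and Grover proved that an observational definition of information flow which guarantees information paths must sometimes flag an edge on which the message has no counterfactual causal influence. We determine how much of the reported flow must be spurious. We use their model, with finite alphabets, a chosen output node, and a known joint distribution of the message and all transmissions. Let $I$ be the output's information about the message, $R$ the entropy of all transmissions given the message, and $\eta=I/(I+R)$. We give an observational rule that draws a random input–output path whose edge at each time is causally influenced with probability at least $\eta$, in every system with that distribution. No observational definition with the path property can guarantee a larger expected share of influenced flow in terms of $\eta$. A second rule has a guarantee that does not decay with the length of the computation. If the output separates two equally likely messages without error, and the transmissions have at most $n$ bits of entropy per time step on average, then an expected fraction at least $1/n$ of its path is influenced. This is optimal for every integer $n\ge2$. Finally, for every deterministic yes/no definition with the path property and every $\varepsilon>0$, there is a system with $\eta\ge1-\varepsilon$ in which at most an $\varepsilon$ fraction of the flagged edges are influenced.**

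## I. Introduction

Information flow analyses are used to explain how a circuit processes a stimulus, and to choose where to intervene on it [1]–[4]. For either purpose, we would like the reported edges to be ones that the message really affects. Venkatesh, Dutta and Grover [1] formalized this through counterfactual causal influence (CCI), and showed that the influenced edges contain a path to every informative output. They also proved an impossibility result [1, Theorem 4]: an observational definition that guarantees such paths must sometimes flag an uninfluenced edge.

That theorem leaves the size of the error open. We study the *precision* of a definition: the expected share of its reported flow that lies on influenced edges. For finite systems with a known joint distribution and a chosen output, we prove the following.

(i) An observational random path attains precision $\eta=I/(I+R)$ at every time step, where $I$ is the output's information about the message and $R$ is the circuit's total noise entropy (Section III).

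(ii) An observational random path attains time-averaged precision $\delta/\bar a$. Here $\delta$ is the total variation distance between the outputs for two message values, and $\bar a$ is at most the average entropy per time step when these values are equally likely (Section IV).

(iii) Both bounds are sharp among all definitions with the path property, even those that may use interventions. The first is sharp at every level $0<\eta<1$, and the second whenever $\bar a/\delta$ is an integer at least 2. Deterministic yes/no definitions cannot guarantee any positive precision in terms of $\eta<1$ (Section V).

The system used to prove [1, Theorem 4] is the smallest case of our converse, with $\eta=1/2$.

Several other works examine the gap between data and counterfactuals. Gresele et al. [5] bound the counterfactual influence of a cause using several datasets. Fawkes and Evans [6] show how little conditional independence says about counterfactual invariance. Emadi [7] counts the bits needed to specify counterfactuals once all interventional distributions are known. Feature-specific information transfer [4] is a further observational measure of flow about a message. To our knowledge, no earlier work gives a sharp guarantee on the causal precision of an information path. We credit the tools we borrow where they are used.

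## II. Background

We recall the model of [1], [2], and then define precision. Logarithms are to base 2.

### A. The Computational System Model

*Definition 1 (Computational system):* There is a finite set of nodes at each time $t=0,\dots,T$. The set $\mathcal E_t$ contains an edge from each node at time $t$ to each node at time $t+1$, with $\mathcal E_T$ serving only for read-out. Let $\mathcal E=\bigcup_t\mathcal E_t$, and let $\mathcal P(v)$ and $\mathcal Q(v)$ be the edges entering and leaving $v$. Edge $e$ carries a transmission $X(e)$, and the symbol $0$ denotes silence.

The message $M$ and the intrinsic variables $W(v)$ are mutually independent. At times $t\ge1$,
$$X(\mathcal Q(v))=f_v\big(X(\mathcal P(v)),W(v)\big).$$
A node at time 0 is an *input node* if $I(M;X(\mathcal Q(v)))>0$. Input nodes compute a function of $(M,W(v))$, and the other nodes at time 0 compute a function of $W(v)$ alone. All variables take finitely many values, and we discard values of $M$ and $W(v)$ that have probability zero. □

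Let $p$ be the joint distribution of $(M,X(\mathcal E))$. A system is *compatible* with $p$ if it has this distribution. An edge is *active* if its transmission is not constant, and a path is active if all its edges are.

An *output node* is a node $z$ at a time $\tau\ge1$ whose transmissions $Y=X(\mathcal Q(z))$ satisfy $I(M;Y)>0$. If $\pi$ is a path from an input node to $z$, then $\pi_t$ denotes its edge in $\mathcal E_t$.

### B. Counterfactual Causal Influence

Each transmission can be written as $X(e)=g_e(M,W)$, where $W$ collects all intrinsic variables.

*Definition 2 (Influence [1]):* The edge $e$ is *influenced* ($M$-CCI'd) if $g_e(m,w)\ne g_e(m',w)$ for some $m,m',w$. We write $K$ for the set of influenced edges. □

We measure the strength of the influence by
$$c(e)=I(M;X(e)\mid W)=H(X(e)\mid W),$$
which is positive exactly on $K$. Two systems compatible with the same $p$ can have different $K$ and $c$.

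### C. Observational Definitions and their Precision

The following two properties come from [1].

*Property 1 (Information path):* The edges with flow contain a path from an input node to the output node.

*Property 2 (No orphans):* A node at a positive time that has outgoing flow also has incoming flow.

*Definition 3 (Precision):* An *observational definition* maps $(p,z)$ to nonnegative weights $\varphi$ on $\mathcal E_{<\tau}=\mathcal E_0\cup\dots\cup\mathcal E_{\tau-1}$, possibly using private randomness. An edge has flow if its weight is positive, and we always require Property 1. The *precision* in a given system is
$$\mathbb E\left[\frac{\varphi(K\cap\mathcal E_{<\tau})}{\varphi(\mathcal E_{<\tau})}\right],\qquad\text{where }\varphi(A)=\sum_{e\in A}\varphi(e).$$
A *deterministic indicator definition* uses no randomness and has weights in $\{0,1\}$. A *path rule* reports the indicator of one random path from an input node to $z$. □

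*Remarks:* (i) The observational definitions in [1] are deterministic indicator definitions, once restricted to $\mathcal E_{<\tau}$.

(ii) General weights can satisfy Property 1 by placing negligible weight everywhere. We therefore prove our guarantees for path rules, which cannot do this, and our matching converse for all definitions.

(iii) A path rule satisfies Property 2. Setting $\varphi(e)=\Pr(e\in\pi)$ turns it into a deterministic real-valued measure with the same precision. Summing these weights over all outputs gives one measure that satisfies both properties for all outputs at once. Its precision is a weighted average of the precisions for the individual outputs.

## III. A Guarantee at Every Time Step

*Definition 4 (Efficiency):* Let $I=I(M;Y)$ and $R=H(X(\mathcal E)\mid M)$. The *efficiency* at the output $z$ is $\eta=I/(I+R)$. □

This is a whole-circuit analogue of the coding efficiency of a sensory neuron [8].

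**Theorem 1:** There is a path rule, using only active paths, such that in every system compatible with $p$ and at every time $t<\tau$,
$$\Pr(\pi_t\in K)\ \ge\ \sum_{e\in\mathcal E_t}\min\Big\{\Pr(e\in\pi),\ \frac{c(e)}{I+R}\Big\}\ \ge\ \eta. \tag{1}$$
Given an oracle for the joint entropies of $p$, the rule can be computed in time polynomial in the number of edges.

The middle expression shows that the guarantee is not earned by edges of negligible influence. Each edge receives credit only up to its normalized strength.

At a single time step, a bound of this kind follows from the chain rule, as in Han's inequality [9]. The difficulty is to make the choices at different times form a path. For this we treat entropy as a polymatroid [10] and link successive layers, in the spirit of flow theorems for relay networks [11], [12]. Those theorems route a flow below capacity constraints. Here the flow must instead meet every possible set of influenced edges. The full proof is in Appendix A.

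*Proof outline for Theorem 1:*

1) Build a submodular function that counts all the noise on a set of edges, but at most $I$ bits of message information.
2) Move backwards from the output, placing as much weight on each layer as this function allows. At least $I$ units of each layer's weight must then lie on influenced edges.
3) Arrange that the weight leaving a node exceeds the weight entering it by at most the noise entropy generated there.
4) Cover the weights by paths of total mass at most $I+R$, and normalize. ■

*Remark:* Let $U$ collect the transmissions of all non-input nodes that no active path from an input node reaches. The proof allows $R$ to be replaced by $H(X(\mathcal E)\mid M,U)$ throughout (1), including in $\eta$. This quantity is zero in Counterexamples 1 and 2 of [1]. In both, the rule therefore returns a wholly influenced path with probability one. By contrast, pruned $M$-information flow keeps an uninfluenced edge in the second.

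## IV. A Guarantee for Long Computations

If nodes keep generating noise, then $R$ grows with time and Theorem 1 weakens. We next give a bound that depends only on what the circuit carries at one time.

*Definition 5 (Separation and activity):* Fix two message values $m_0,m_1$. Their *separation* $\delta$ is the total variation distance between the distributions of $Y$ given $m_0$ and given $m_1$. Let $\bar p$ be the distribution of the transmissions when these two values are equally likely. The *activity* at time $t$ is
$$a_t=\min\Big\{H_{\bar p}(X(\mathcal E_t)),\ 2\,\mathbb E_{\bar p}\big|\{e\in\mathcal E_t:X(e)\neq0\}\big|\Big\},$$
and $\bar a=\frac1\tau\sum_{t<\tau}a_t$. □

For a spiking circuit, the second term is twice the mean number of edges that carry a spike.

*Definition 6 (Minimax path rule):* Consider the following finite zero-sum game. One player chooses an active path $\pi$ from an input node to $z$. The other chooses the influenced set $K$ of a system compatible with $p$. The first player receives $|\pi\cap K|/\tau$. The *minimax path rule* draws $\pi$ from an optimal mixed strategy. □

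The game is determined by $(p,z)$, so this rule is observational. We do not claim that it can be computed efficiently.

**Theorem 2:** For every pair of message values with $\delta>0$, and in every system compatible with $p$, the minimax path rule has precision at least
$$\frac1\tau\sum_{t<\tau}\frac{\delta}{a_t}\ \ge\ \frac{\delta}{\bar a}. \tag{2}$$
Its precision is also at least $\eta$.

The proof, in Appendix B, follows a path of disagreement between two coupled runs, as in disagreement percolation [13]. The conclusion resembles the theorem that every shallow decision tree has an influential variable [14], with activity in the role of depth.

*Proof outline for Theorem 2:*

1) By the minimax theorem, suppose that the system is random, and let $w(e)$ be the probability that $e$ is influenced.
2) Run the system on $m_0$ and $m_1$ with the same noise. With probability at least $\delta$, the runs disagree along a whole path to $z$.
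3) Order each layer by increasing $w$. The first disagreement forces a prediction error in one of the runs, and the activity bounds the expected number of errors.
4) Deduce a bound on the mean of $1/w$ along the path, and apply Jensen's inequality. ■

## V. The Limits of Observational Definitions

We now show that Theorems 1 and 2 cannot be improved in terms of their parameters. In each construction, $z$ is at time $T$ and is the only output node.

**Theorem 3:** Let $T\ge2$ and $n\ge2$ be integers.

(a) For each integer $1\le d<n$, there is a distribution with $\eta=d/n$ such that every observational definition has precision at most $d/n$ in some compatible system.

(b) For each $\delta\in(0,1]$, there is a distribution with a uniform binary message, separation $\delta$ and $a_t=\delta n$ for all $t<T$, such that every observational definition has precision at most $1/n$ in some compatible system. When $\delta=1$, each layer before time $T$ has exactly $n$ bits of entropy.

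The case $n=2$, $d=1$ implies [1, Theorem 4], with no symmetry assumption on the definition. For deterministic indicator definitions, a much stronger impossibility holds.

**Theorem 4:** For all integers $T\ge2$, $k\ge3$ and $B\ge2$, there is a distribution with $\eta=1-2/k$, on fewer than $2B^k$ nodes per time step, such that every deterministic indicator definition has precision at most $2T/B$ in some compatible system.

Both theorems remain true for definitions that also know each node's conditional output distribution for every possible input. These distributions determine the result of any experiment that sets the message or overwrites transmissions, with fresh noise on each trial. The proofs are in Appendix C.

**Corollary 5:** Allow systems of any size.

(a) Let $0<\eta_0<1$. Over systems and outputs with $\eta\ge\eta_0$, the best precision that an observational definition can guarantee is exactly $\eta_0$. For deterministic indicator definitions it is zero.

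(b) Let $n\ge2$ be an integer. Over systems and outputs with $\delta/\bar a\ge1/n$ for some pair of messages, the best guarantee is exactly $1/n$. The same holds over the subclass with $\delta=1$ and $\frac1\tau\sum_{t<\tau}H_{\bar p}(X(\mathcal E_t))\le n$.

*Proof:* Theorems 1 and 2 give the lower bounds. For (a), let $d/n$ decrease to $\eta_0$ in Theorem 3(a). In Theorem 4, fix $T$ and a sufficiently large $k$, and let $B\to\infty$. For (b), use Theorem 3(b) with $\delta=1$. ■

## VI. An Example and Two Counterexamples

*Example 1 (Redundant noise):* Let $M$ and $Z$ be independent fair bits. The input node draws $Z$. It sends $M\oplus Z$ to the output along one relay path, and $Z$ along each of $n$ others. The output recovers $M$.

Recall that an edge has $M$-information flow [2] if it is dependent on $M$ conditionally on some set of simultaneous transmissions. All $n+1$ paths have such flow and survive pruning, so the precision is $1/(n+1)$. However, $\eta=1/2$, so the rule of Theorem 1 selects the path carrying $M\oplus Z$ with probability at least $1/2$, however large $n$ is. ■

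Could Theorem 2 hold at every time step, as Theorem 1 does? For rules that use active paths, it cannot.

*Counterexample 1 (Activity controls only the average):* Take three nodes $A,B,C$, a fair bit $M$, and $T=2k+1$. Let $Z_0,\dots,Z_{2k-2},S_1,\dots,S_k$ be fair bits, independent of one another and of $M$. The input $A_0$ sends $M$ to $B_1$, and $A_t$ sends $Z_t$ to $A_{t+1}$ for $t\le2k-2$. For each $i=1,\dots,k$:

- At time $2i-1$, node $B$ stores $M$, and $A$ sends $S_i$ to $B$ and $C$.
- At time $2i$, node $B$ stores $M\oplus S_i$, and $C$ sends $S_i$ to $B$, which can then recover $M$.

The output $B_T$ transmits $M$. Thus $\delta=1$ and $a_t\le3$.

For each $j\le k$, define a compatible system as follows. Each of $Z_0,\dots,Z_{2j-2},S_j$ is the XOR of a fresh bit with its predecessor in this list, the predecessor of $Z_0$ being $M$. All the other $Z_t$ and $S_i$ are fresh bits. Flipping $M$ then flips $S_j$, so the only influenced edge at time $2j$ is $(C_{2j},B_{2j+1})$.

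An active path that enters $B$ stays there, so it uses at most one of these $k$ edges. Hence any rule using active paths has $\Pr(\pi_{2j}\in K)\le1/k$ in system $j$, for some $j$. ■

Nor does an efficiency close to one ensure that the whole path is influenced.

*Counterexample 2 (Whole paths):* Let $\mathbb F$ be a field with $q>d$ elements, and let $M\in\mathbb F^d$ and $Z\in\mathbb F$ be independent and uniform. The input forms $F(x)=Z+M_1x+\dots+M_dx^d$, as in Shamir's scheme [15].

The circuit is a chain with one stage for each $(d+1)$-element subset of $\mathbb F$. In that stage, a hub sends the values of $F$ on the subset through separate relays to the next hub, which interpolates $F$. The last hub outputs $M$, so $\eta=d/(d+1)$.

For each $\alpha\in\mathbb F$, there is a compatible system in which the input's intrinsic variable is $F(\alpha)$. Edges carrying $F(\alpha)$ are then uninfluenced. An active path uses a point from every $(d+1)$-element subset, so it avoids at most $d$ points. Every path rule therefore returns a wholly influenced path with probability at most $d/q$ in one of these systems. For fixed $d$, this tends to zero as $q$ grows. ■

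## VII. Discussion and Conclusion

Observation cannot identify the influenced edges, but it can supply a path with a guaranteed expected share of them. The best share is set by the noise or the activity of the circuit. The form of the answer also matters: a distribution over paths attains precision $\eta$, while a deterministic list of edges may be almost entirely wrong at the same efficiency.

Our guarantees assume finite alphabets, observation of every transmission, and exact knowledge of $p$. They concern the randomness of the reported path, and do not certify any particular edge. Finite-sample versions, hidden nodes, and an efficient rule achieving (2) are left open.

## Appendix A: Proofs from Section III

### A. Reduction to Active Paths

Call a node *reached* if it is an input node or the end of an active path from one. Let $U$ collect the transmissions of the unreached nodes. Every edge entering an unreached node is constant or comes from an unreached node. By induction on time, $U$ is a function of the intrinsic variables of unreached nodes. In particular, $U$ is independent of $M$, and $z$ is reached.

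Let $L$ be the set of edges on active paths from input nodes to $z$, and put $L_t=L\cap\mathcal E_t$. From now on, "node" means a node on such a path. Write $P_v=\mathcal P(v)\cap L$ and $Q_v=\mathcal Q(v)\cap L$. For nodes at times $1,\dots,\tau-1$, put
$$n_v=H(X(Q_v)\mid X(P_v),U).$$
All these objects are determined by $(p,z)$.

**Lemma 6:** For every $t<\tau$, we have $I(M;X(L_t)\mid U)\ge I$. Moreover,
$$H(X(L_0)\mid M,U)+\sum_v n_v=H(X(L)\mid M,U)=:R_*\le R. \tag{3}$$

*Proof:* An edge entering a node $v$ is in $L$, is constant, or has its transmission included in $U$. So at positive times, $X(\mathcal Q(v))$ is a function of $(X(P_v),U,W(v))$.

It follows that $Y$ is a function of $(X(L_t),U)$ and the intrinsic variables of the nodes after time $t$. These variables are independent of $(M,X(L_t),U)$. Data processing gives
$$I\le I(M;X(L_t),U)=I(M;X(L_t)\mid U).$$

For (3), expand $H(X(L)\mid M,U)$ by the chain rule, listing $X(L_0)$ first and then the $X(Q_v)$ in time order. The variables listed before $X(Q_v)$ include $X(P_v)$, and $W(v)$ is independent of these variables together with $(M,U)$. The term for $v$ is therefore $n_v$. ■

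### B. Construction of the Weights

For $A\subseteq L$, define
$$\rho_1(A)=H(X(A)\mid U),\qquad \rho_2(A)=H(X(A)\mid M,U)+I,\qquad \rho=\min\{\rho_1,\rho_2\}.$$
The function $\rho$ is nondecreasing, and $\rho(\emptyset)=0$.

It is also submodular, by an argument of Lovász [16]. Both $\rho_i$ are submodular, and $\Delta(A)=\rho_1(A)-\rho_2(A)=I(M;X(A)\mid U)-I$ is nondecreasing. If the same $\rho_i$ attains the minimum at $A$ and $B$, the submodular inequality is immediate. Otherwise, say that $\rho_1$ attains it at $A$ and $\rho_2$ at $B$. Then
$$\rho(A)+\rho(B)=\rho_2(A)+\rho_2(B)+\Delta(A)\ge\rho_2(A\cup B)+\rho_2(A\cap B)+\Delta(A\cap B).$$
The right side equals $\rho_2(A\cup B)+\rho_1(A\cap B)$, which is at least $\rho(A\cup B)+\rho(A\cap B)$.

We need two more facts. By Lemma 6,
$$\rho(L_t)=H(X(L_t)\mid M,U)+I. \tag{4}$$
For every $A\subseteq L$ and every node $v$ at a time in $\{1,\dots,\tau-1\}$,
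$$\rho(A\cup Q_v)\le\rho(A\cup P_v)+n_v. \tag{5}$$
Indeed, (5) holds for each $\rho_i$ by the chain rule, so it holds for their minimum.

**Lemma 7:** There are weights $y\ge0$ on $L$, determined by $(p,z)$, such that:

(i) for every $t<\tau$, we have $y(L_t)=\rho(L_t)$ and $y(A)\le\rho(A)$ for all $A\subseteq L_t$;

(ii) $y(Q_v)\le y(P_v)+n_v$ for every node at a time in $\{1,\dots,\tau-1\}$.

*Proof:* We use the standard saturation procedure for polymatroids [17]. Say that $y$ is *feasible* on $C\subseteq L$ if $y(A)\le\rho(A)$ for all $A\subseteq C$. Call $A\subseteq C$ *tight* if equality holds. If $A$ and $B$ are tight, then
$$y(A\cup B)+y(A\cap B)=\rho(A)+\rho(B)\ge\rho(A\cup B)+\rho(A\cap B),$$
so $A\cup B$ is tight.

To *saturate* $S\subseteq C$, raise the weights in $S$ one at a time, in a fixed order, as far as feasibility on $C$ permits. Each edge of $S$ then belongs to a tight set. Hence some tight set contains all of $S$.

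Start with $y=0$, and saturate $L_{\tau-1}$ within itself. This gives (i) at time $\tau-1$. Now suppose that the weights on $L_t$ are fixed and satisfy (i), where $t\ge1$. Set $C=L_t$, and process each node $v$ at time $t$ in turn, as follows.

Replace $C$ by $C'=(C\setminus Q_v)\cup P_v$. The weights on $P_v$ are still zero, so $y$ is feasible on $C'$ by monotonicity of $\rho$. Saturate $P_v$ within $C'$. This leaves the weights on $C$ unchanged, and produces a tight set $A\cup P_v$ with $A\subseteq C\setminus Q_v$. Feasibility on $C$ and (5) give
$$y(A)+y(Q_v)\le\rho(A\cup Q_v)\le\rho(A\cup P_v)+n_v=y(A)+y(P_v)+n_v.$$
This is (ii) at $v$. Continue with $C'$ in place of $C$.

After all nodes at time $t$ have been processed, $C=L_{t-1}$. Saturate this whole set to obtain (i) at time $t-1$. Doing so can only increase each $y(P_v)$, so (ii) is preserved. Backward induction completes the proof. ■

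### C. Proof of Theorem 1

*The path.* For each node $v$ before time $\tau$, put $s_v=\max\{0,y(Q_v)-y(P_v)\}$, with $y(P_v)=0$ at time 0. Let $\Lambda=\sum_vs_v$. By Lemma 7, (3) and (4),
$$0<y(L_0)\le\Lambda\le y(L_0)+\sum_vn_v=I+R_*.$$

Start a walk at $v$ with probability $s_v/\Lambda$. At a node $u$ before time $\tau$, take each edge $e\in Q_u$ with probability $y(e)/\max\{y(P_u),y(Q_u)\}$, and stop with the remaining probability. By induction on time, the walk visits $u$ with probability
$$\frac{y(P_u)+s_u}{\Lambda}=\frac{\max\{y(P_u),y(Q_u)\}}{\Lambda},$$
and traverses $e$ with probability $y(e)/\Lambda$. In particular, it never visits a node where the maximum is zero.

Extend the walk within $L$, by a fixed convention, backwards to an input node and forwards to $z$. The resulting active path $\pi$ satisfies
$$\Pr(e\in\pi)\ge\frac{y(e)}{I+R_*}\qquad(e\in L). \tag{6}$$

*The guarantee.* Fix a compatible system and a time $t<\tau$. Let $A=\{e\in L_t:c(e)<y(e)\}$, and write $c(A)=\sum_{e\in A}c(e)$. Since $U$ is a function of $W$, and $W$ is independent of $M$,
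$$I(M;X(A)\mid U)\le I(M;X(A),W\mid U)=H(X(A)\mid W)\le c(A).$$
Lemma 7(i) and (4) now give
$$y(A)\le\rho_1(A)\le H(X(L_t)\mid M,U)+c(A)=y(L_t)-I+c(A).$$
Therefore
$$\sum_{e\in L_t}\min\{y(e),c(e)\}=y(L_t)-y(A)+c(A)\ge I.$$
Together with (6), this proves the second inequality in (1), with any number $R'\ge R_*$ in place of $R$. This covers both the theorem and the remark following it. The first inequality holds because $c$ vanishes outside $K$ and the path has exactly one edge at time $t$.

*The running time.* Each edge is raised at most twice. The amount of a raise is the minimum of $\rho(A)-y(A)$ over the subsets of the current set that contain the edge. This is a submodular minimization, which takes polynomially many oracle calls and arithmetic operations [18]. The entropy oracle also identifies the active edges and the input nodes, and hence $L$ and $U$. ■

## Appendix B: Proofs from Section IV

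The game in Definition 6 has at least one path by Appendix A. For each set $K$ that occurs in it, fix one compatible system. Let $\nu$ be any distribution on these finitely many systems, and put $w(e)=\nu(e\in K)$.

Draw a system from $\nu$, and draw its intrinsic variables. Run it with $m_0$ and with $m_1$, using the same intrinsic variables, to obtain transmissions $X^0$ and $X^1$. Conditionally on the system, $X^b$ has distribution $p(\cdot\mid M=m_b)$. The disagreement set $D=\{e:X^0(e)\neq X^1(e)\}$ is contained in that system's $K$.

**Lemma 8:** Let $\xi_t=\max_{e\in D\cap\mathcal E_t}1/w(e)$, with $\xi_t=0$ if the set is empty. Then $\mathbb E\,\xi_t\le a_t$.

*Proof:* List $\mathcal E_t$ as $e_1,e_2,\dots$ in nondecreasing order of $w$. Under $\bar p$, fix a predictor of $X(e_i)$ from $X(e_1),\dots,X(e_{i-1})$ with the smallest error probability, and call this probability $\epsilon_i$.

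The Hellman–Raviv inequality [19] states that the optimal error probability is at most half the conditional entropy in bits. Also, always predicting silence has error probability $\bar p(X(e_i)\ne0)$. Summing each of these bounds over $i$, and using the chain rule for the first, gives
$$2\sum_i\epsilon_i\le a_t. \tag{7}$$

Let $F_i$ be the event that $e_i$ is the first edge of $D$ in the list. On $F_i$, the predictor sees the same arguments in both runs, while its targets differ. It must therefore be wrong in at least one run. Its error probabilities in the two runs sum to $2\epsilon_i$, whichever system was drawn.

Thus $F_i$ has conditional probability at most $2\epsilon_i$ given any system, and conditional probability zero if $e_i\notin K$. Averaging over $\nu$ gives
$$\Pr(F_i)\le2\epsilon_i\,w(e_i).$$
On $F_i$ we have $\xi_t=1/w(e_i)$. Hence
$$\mathbb E\,\xi_t=\sum_{i:\,w(e_i)>0}\frac{\Pr(F_i)}{w(e_i)}\le2\sum_i\epsilon_i\le a_t.\qquad■$$

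*Proof of Theorem 2:* Let $G$ be the event that $Y$ differs between the two runs. The runs form a coupling of the two output distributions, so $\Pr(G)\ge\delta$.

If a node at a positive time has different outputs in the two runs, it has different inputs, since its intrinsic variable is the same. At time 0, only input nodes can have different outputs. On $G$, we can therefore trace a path $\pi\subseteq D$ backwards from $z$ to an input node. This path is active.

On $G$, we have $1/w(\pi_t)\le\xi_t$. Lemma 8 gives
$$\mathbb E\big[1/w(\pi_t)\mid G\big]\le a_t/\delta.$$
In particular $a_t>0$, and Jensen's inequality yields $\mathbb E[w(\pi_t)\mid G]\ge\delta/a_t$. Summing over $t$, we find that some fixed active path $\pi$ satisfies
$$\mathbb E_{K\sim\nu}\frac{|\pi\cap K|}{\tau}=\frac1\tau\sum_{t<\tau}w(\pi_t)\ge\frac1\tau\sum_{t<\tau}\frac{\delta}{a_t}.$$
This holds for every $\nu$, so the minimax theorem gives the same lower bound on the value of the game. The last inequality in (2) is the convexity of $x\mapsto1/x$.

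Finally, the rule of Theorem 1 is a mixed strategy in this game. The value is therefore also at least $\eta$. ■

## Appendix C: Proofs from Section V

### A. A Family of Indistinguishable Systems

We use the coset coding of Ozarow and Wyner [20]. Let $1\le d<n$, let $\mathbb F$ be a finite field, and let $\Gamma$ be a $d\times n$ matrix over $\mathbb F$ in which every $d$ columns are independent. A Vandermonde matrix works when $|\mathbb F|\ge n$. For $d=1$, the all-ones row over $\mathbb F_2$ works.

The message is uniform on $\mathbb F^d$. A single input node produces a vector $S$ that is uniform on $\{s\in\mathbb F^n:\Gamma s=M\}$. Partition the coordinates into blocks of size at most $n-d$. Each block is copied along its own *lane*, a path of $T$ edges from the input to $z$. Different lanes use different relay nodes. The node $z$ outputs $\Gamma S=M$, and all other edges are silent. Then
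$$I=d\log|\mathbb F|,\qquad R=(n-d)\log|\mathbb F|,\qquad\eta=d/n.$$

For each $d$-element set $J$ of coordinates, define a system $\mathcal C_J$. Its input node draws $S_{J^c}$ uniformly as its intrinsic variable, and sets
$$S_J=\Gamma_J^{-1}(M-\Gamma_{J^c}S_{J^c}).$$
All these systems have the same distribution. They also have the same conditional output distributions at every node: the input's is uniform on the coset, and the other nodes compute fixed functions. So any definition covered by Theorems 3 and 4, including one that knows these conditional distributions, behaves identically on all of them.

In $\mathcal C_J$, an edge before time $T$ can be influenced only if it lies in a lane whose block meets $J$. Any $n-d$ coordinates serve as the intrinsic variable in one of these systems, so they are independent of $M$. Hence no relay is an output node.

### B. Proof of Theorem 3

(a) Use one lane per coordinate, and choose $J$ uniformly at random. Each edge before time $T$ is influenced with probability at most $d/n$, and the reported weights are independent of $J$. The average precision is thus at most $d/n$. Some $\mathcal C_J$ has precision no larger than this average.

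(b) Take $d=1$ over $\mathbb F_2$, with one lane per coordinate. Give the input node an additional independent intrinsic bit $V\sim\mathrm{Ber}(\delta)$, and let it send $VS$ in place of $S$. The output is $VM$, so the separation is $\delta$. The systems $\mathcal C_J$ remain indistinguishable, and each relay's transmission remains independent of $M$.

Under $\bar p$, the vector $S$ is uniform on $\mathbb F_2^n$ and independent of $V$. Each layer therefore has $\delta n/2$ nonzero transmissions on average. Its entropy is at least $H(VS\mid V)=\delta n$, with equality when $\delta=1$. Hence $a_t=\delta n$. Only one lane is influenced in each $\mathcal C_J$, so the averaging in (a) gives precision at most $1/n$. ■

### C. Proof of Theorem 4

Take $n=kB^k$ and $d=(k-2)B^k$, so that $\eta=1-2/k$. Divide the lanes into groups $i=1,\dots,k$. Group $i$ has $B^i$ lanes, each carrying $B^{k-i}$ coordinates. There are fewer than $2B^k$ lanes in all, and each carries at most $n-d=2B^k$ coordinates.

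A deterministic indicator definition flags the same nonempty edge set $F$ in every $\mathcal C_J$. Let $A$ be the set of lanes that meet $F$, so that $|A|\le|F|$. If $A$ is empty, the precision is zero. Otherwise, choose $j\in\{0,\dots,k\}$ with
$$B^j\le|A|<B^{j+1}.$$

The lanes of $A$ in group $j$, if there are any, carry at most $B^k$ coordinates in total. Those in groups above $j$ carry at most $|A|B^{k-j-1}<B^k$ coordinates. Since $n-d=2B^k$, we can choose $J$ disjoint from all these coordinates.

In $\mathcal C_J$, every influenced edge of $F$ then lies in a group below $j$. These groups contain at most $2B^{j-1}\le2|A|/B$ lanes, each with $T$ edges. Therefore
$$\frac{|F\cap K|}{|F|}\le\frac{2T|A|}{B|F|}\le\frac{2T}{B}.\qquad■$$
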